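# Interactive Learning of Walrasian Equilibria in Gross-Substitutes Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider repeatedly allocates items of limited capacity, posts one price per item, and learns from a noisy rating of each item it offers. Regret guarantees for this problem have assumed that a user's values add up across items. We remove that assumption. For arbitrary gross-substitutes valuations, we give a polynomial-time algorithm whose social welfare regret and instability over $T$ rounds are both $\widetilde O(\mathrm{poly}(N,M)\sqrt T)$, with $N$ users and $M$ items. This holds even if users may reject offers. The provider presents each bundle as a ranked list, and a rating measures what an item adds to those above it. The exponent $1/2$ is optimal, and it is unattainable if users rate only whole bundles. We also obtain square-root regret when capacities and demands change adversarially and the valuations come from any gross-substitutes class of bounded metric entropy.

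## 1 INTRODUCTION

A platform that recommends scarce items must learn what its users like, give the items to those who value them most, and set prices at which nobody prefers something else. Erginbas, Phade and Ramchandran (2022) posed this task as the online learning of a Walrasian equilibrium. They bounded welfare regret and instability at rate $\sqrt T$, and at rate $T^{3/4}$ when users may reject offers. Their model values a bundle at the sum of its items' values.

Recommended items often substitute for each other: a second hotel for the same night adds little. The standard model of such preferences is the *gross substitutes* condition. It guarantees that an equilibrium exists (Kelso and Crawford, 1982), and it is the largest class containing the unit-demand valuations that does so (Gul and Stacchetti, 1999). We show that equilibria can be learned at rate $\sqrt T$ throughout this class.

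**Main Challenges:** The class contains all matroid rank functions, so a valuation has no short description. The provider must find an equilibrium while leaving most bundle values unknown.

A second difficulty is that the bundles which determine prices may occur in no good allocation. Suppose there is one unit of each of four items. User 1 wants one of $\{1,2\}$ and one of $\{3,4\}$, while user 2 wants one of $\{2,3\}$ and one of $\{4,1\}$. The only good allocations split the items into $\{1,3\}$ and $\{2,4\}$. Stable prices depend on how user 1 compares $\{1,3\}$ with $\{2,3\}$, but each offer of $\{2,3\}$ to her loses a constant amount of welfare. Sampling such bundles directly leads to the rate $T^{2/3}$.

**Recursive Allocation and Pricing (RAP):** Our algorithm keeps optimistic estimates of the gains from single swaps and tests cycles of swaps that look profitable. It rests on three steps.

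1. If a bundle is ranked in reverse greedy order, the gain from a swap on the tested cycle can be read from a prefix of the list.
2. We can either find a nearly optimal allocation containing that prefix, or identify a swap whose estimate is too high.
3. The second step only requires solving polynomially many modified markets at a much coarser accuracy. Coarse solutions cost little regret, so the total cost of the recursion is a geometric series.

**Our Contributions**

- For fixed capacities and demands, RAP has regret and instability $\widetilde O((NM)^{15}\sqrt T)$ in every gross-substitutes market, with or without rejections (Theorem 1).
- For adversarial capacities and demands without rejections, we obtain $\widetilde O(\mathrm{poly}(N,M)\sqrt{HT})$, where $H$ is the metric entropy of the valuation class (Theorem 2).
- The example above shows that itemized ratings are needed for these rates (Proposition 1).

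The polynomial factors are large and we have not optimized them. For additive users, the earlier bounds depend much more mildly on $N$ and $M$.

### 1.1 Related Work

**Bandits in Markets:** The closest work is Erginbas et al. (2022). We take from it the model, both performance measures, and the idea of discounting prices to prevent rejections. Jagadeesan et al. (2021) learn stable one-to-one matchings with transfers, and Tang et al. (2026) learn low-rank matchings. In these models each user–item pair has its own reward.

**Learning with Combinatorial Valuations:** Areyan Viqueira et al. (2021) estimate equilibria from noisy bundle values, starting from samples of every user–bundle pair. Oki and Sakaue (2024) maximize a single gross-substitutes function with $O(T^{2/3})$ bandit regret. Feedback on marginal gains along a list appears in the submodular bandits of Yue and Guestrin (2011). We know of no earlier square-root bound for gross-substitutes markets.

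**Computing Equilibria:** Murota (1996) and Paes Leme and Wong (2017) give polynomial algorithms that may query the exact value of any bundle. Our outer loop adapts Murota's cycle canceling, which uses the mean-cycle rule of Goldberg and Tarjan (1989). Roughgarden et al. (2017) show that such algorithms can be fragile under approximation. Bérczi et al. (2023) study matroid intersection with restricted exact oracles. Our restriction is different: accurate values are affordable only on subsets of nearly optimal allocations.

## 2 PROBLEM SETTING

We write $S+x$ and $S-x$ for adding and removing an element, and $p(S)=\sum_{i\in S}p_i$.

Item $i$ can go to at most $c_i\le N$ users, and user $u$ can receive at most $d_u$ distinct items. An *allocation* $X=(X_1,\dots,X_N)$ is a list of bundles within these limits. User $u$ has an unknown valuation $v_u$ with $v_u(\emptyset)=0$ and marginal values in $[0,1]$. We set $v_u(S)=-\infty$ when $|S|>d_u$.

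**Definition 1.** A function $f:2^E\to\mathbb R\cup\{-\infty\}$ is *gross substitutes* (GS) if for all $S,S'\subseteq E$ and $x\in S\setminus S'$,
$$f(S)+f(S')\le\max\Big\{f(S-x)+f(S'+x),\ \max_{y\in S'\setminus S}\big[f(S-x+y)+f(S'+x-y)\big]\Big\}.$$

This is M$^\natural$-concavity, which is equivalent to the Kelso–Crawford condition (Fujishige and Yang, 2003). Imposing a demand limit preserves it.

### 2.1 Optimal and Stable Allocations

The welfare of $X$ is $W(X)=\sum_u v_u(X_u)$, with maximum $W^*$. At prices $p\ge0$, the best surplus of user $u$ is $\psi_u(p)=\max_S[v_u(S)-p(S)]$. Her instability is
$$\mathcal S_u(X,p)=\psi_u(p)-v_u(X_u)+p(X_u).$$
Define
$$g(p)=\sum_u\psi_u(p)+\sum_i c_ip_i,\qquad \ell(X,p)=g(p)-W(X).$$
The *loss* $\ell(X,p)$ equals $\sum_u\mathcal S_u(X,p)$ plus the price of the unsold units. In particular $g(p)\ge W^*$, so the loss bounds both the total instability and $W^*-W(X)$.

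### 2.2 Problem Formulation

In round $t$ the provider chooses an allocation $X^t$, a ranking of each bundle, and prices $p^t\ge0$. If $S$ is the set of items ranked above item $i$ in user $u$'s list, the provider observes the rating
$$v_u(S+i)-v_u(S)+\text{noise}.$$
It observes nothing else. For additive valuations the ranking is irrelevant, and this is the feedback of Erginbas et al. The performance measures are
$$\mathcal R^{SW}=\sum_{t\le T}\big(W^*-W(X^t)\big),\qquad \mathcal R^I=\sum_{t\le T}\sum_u\mathcal S_u(X^t,p^t).$$

### 2.3 Allowing Users to Reject Items

In the model with rejections, each user keeps a subset of her offer that maximizes her surplus. She keeps the whole offer whenever it is such a subset. Welfare and instability are computed from the kept sets, and the ratings are unchanged. For additive users, this means accepting each item whose value is at least its price.

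## 3 METHODOLOGY

**Assumption 1.** The noise terms are independent, have mean zero, and are 1-sub-Gaussian.

**Assumption 2.** Every $v_u$ is GS.

Fix a failure probability $\delta\in(0,1/2)$. Put $n=4NM$ and $L=\log(2T/\delta)$.

### 3.1 Instances and Queries

**Definition 2.** An *instance* $I$ consists of a GS function $f$ on at most $n$ elements, a partition of the elements into *classes*, and a quota for each class. Let $k$ be the sum of the quotas.

- A set $Y$ is *feasible* if it meets every quota exactly and $f(Y)$ is finite.
- $\mathrm{gap}_I(Y)$ is the largest value of $f$ on a feasible set, minus $f(Y)$.
- An *$\epsilon$-solution* is a feasible $Y$ together with a vector $q$, constant on each class, such that $f(B)-q(B)\le f(Y)-q(Y)+\epsilon$ for every $k$-set $B$.

Since $q$ has the same total on all feasible sets, an $\epsilon$-solution has gap at most $\epsilon$.

The market is the following instance $I_0$. The class of item $i$ contains the $N$ pairs $(u,i)$ and $c_i$ tokens for unsold units, and has quota $c_i$. One more class contains $2NM$ padding tokens and has quota $NM$. Tokens have no value, and $f(S)=\sum_uv_u(\{i:(u,i)\in S\})$. Feasible sets correspond to allocations.

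Given an $\epsilon$-solution $(X,q)$ of $I_0$, shift $q$ by a constant so that it vanishes on the padding class, and set $p=\max(q,0)$. Every set of non-padding elements can be padded to size $k$. Hence
$$\sum_u\psi_u(q)+\sum_ic_i\max(0,-q_i)\le W(X)-\sum_ic_iq_i+\epsilon .$$
As $\psi_u(p)\le\psi_u(q)$, this gives
$$\ell(X,p)\le\epsilon.\tag{1}$$

All other instances will be derived from $I_0$ by fixing a set $F$ of elements as chosen, deleting elements, splitting classes, and adding known linear functions. Each will have a feasible set, and $Y\cup F$ will be an allocation whenever $Y$ is feasible.

For $Y$ feasible and $S\subseteq Y$, a *query* of accuracy $\eta$ estimates $f(S)$. It offers $Y\cup F$ for $\lceil2nL/\eta^2\rceil$ rounds, ranks the items of $S\cup F$ first, and averages the sum of their ratings. The error exceeds $\eta$ with probability at most $\delta/T$. So with probability $1-\delta$ all completed queries are accurate. Lemmas 1–3 assume this event.

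### 3.2 Recursive Allocation and Pricing (RAP)

The procedure $\mathrm{Solve}(I,\epsilon)$ returns an $\epsilon$-solution. We call $\epsilon$ its *level*.

If $\epsilon\ge n$, it replaces the valuations by zero on bundles within the demand limits. What remains is a known transportation problem. An integral optimum and its multipliers for the quota constraints form an $\epsilon$-solution of $I$, because the omitted term lies in $[0,NM]$.

If $\epsilon<n$, it applies Algorithm 1 to the output of $\mathrm{Solve}(I,2\epsilon)$, with parameters
$$\gamma=\frac{\epsilon}{2n^2},\qquad \eta=\frac{\gamma}{40n},\qquad \epsilon'=K\epsilon .$$
Here $K=4Q$, where $Q=O(n^9)$ is the count in Lemma 3.

The *exchange graph* at $(X,q)$ has one node per class. For each $b\notin X$ and $a\in X$ it has an arc $(b,a)$ from the class of $b$ to the class of $a$. The unknown gain of this arc is
$$w(b,a)=(f-q)(X-a+b)-(f-q)(X).$$

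> **Algorithm 1: Refine.** Input: $I$, $\epsilon$, and a $2\epsilon$-solution $(X,q)$.
>
> 1. Set the upper bound $U(b,a)=2\epsilon$ on every arc.
> 2. If no cycle has mean $U$-weight above $\epsilon/n$, return $(X,q+\phi)$. Here $\phi(i)$ is the largest total of $U-\epsilon/n$ along a possibly empty walk from class $i$.
> 3. Choose a simple cycle maximizing its mean $U$-weight minus $\gamma$ times its length. Run Test (Algorithm 2) on it.
> 4. If Test returns an arc, lower its $U$ by $\eta$ and go to step 2. If Test accepts, perform all swaps of the cycle on $X$ and go to step 1.

Write the chosen cycle as $(b_{j-1},a_j)$ for $j=1,\dots,m$, with indices modulo $m$ and with $a_j,b_j$ in the same class. Thus $m\le n/2$. Let $\mu$ be its mean $U$-weight and let $A=\{a_1,\dots,a_m\}$. The *shortfall* of index $j$ is
$$\lambda_j=U(b_{j-1},a_j)-w(b_{j-1},a_j)\in[0,\infty].$$
Call $j$ *good* if $\lambda_j\le9\eta$.

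Choose $\theta$ with $\theta(b_j)=\theta(a_j)+\mu$ and $\theta(b_{j-1})-\theta(a_j)=U(b_{j-1},a_j)$. On subsets of the $2m$ elements of the cycle, define the GS function
$$h(S)=(f-q)\big(S\cup(X\setminus A)\big)-\theta(S).$$
Only differences of $h$ are used, so in the analysis we normalize $h(A)=0$. Then
$$h(A-a_j+b_{j-1})=-\lambda_j,\qquad h(A-a_j+b_i)\le-\gamma\quad(i\ne j-1).\tag{2}$$
For the inequality, note that $(b_i,a_j)$ closes a shorter cycle with arcs of the chosen one. By step 3 that cycle has mean at most $\mu-\gamma$. Summing $U(b,a)-\theta(b)+\theta(a)$ around it gives the bound.

For an index set $G$, let $P^G$ be the set $P$ with $a_j$ replaced by $b_{j-1}$ for each $j\in G$. These are the sets whose values reveal shortfalls. The sets that meet the quotas are different: they are
$$Y_J=\{b_i:i\in J\}\cup\{a_i:i\notin J\}.$$
Replacing $A$ by $Y_J$ in $X$ changes $f$ by $h(Y_J)+\mu|J|$. The next two lemmas connect the two families.

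Set $P_m=A$. Obtain $P_{l-1}$ from $P_l$ by removing the element $a$ with the largest estimate of $h(P_l-a)$, using queries of accuracy $\eta$ on $X$.

**Lemma 1.** Suppose $a_j\in P_l$ for all $j\in G$. If $\lambda(G)<\gamma/2$, then $h(P_l^G)-h(P_l)=-\lambda(G)$. Otherwise $h(P_l^G)-h(P_l)\le-\gamma/2$.

**Lemma 2.** Let $V$ be a set of good indices, let $j\notin V$, and suppose Solve is correct at level $\epsilon'$. There is a procedure $\mathrm{Route}(V,j)$ that makes at most $m$ calls to Solve at level $\epsilon'$ and no other queries. It returns either an index that is not good, or a set $J$ such that
$$j-1\in J,\qquad i-1\in J\ \text{ for all } i\in J\cap V,\qquad h(Y_J)\ge-2n^2\epsilon'.$$
In each instance $I'$ that it solves, the feasible sets correspond to sets $Y_{J'}$, and they satisfy $-h(Y_{J'})\le\mathrm{gap}_{I'}(Y_{J'})+2n^2\epsilon'$.

> **Algorithm 2: Test.** Compute $P_m,\dots,P_0$. For $l=1,\dots,m$:
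>
> 1. Let $\{a_j\}=P_l\setminus P_{l-1}$ and $V=\{i:a_i\in P_{l-1}\}$. Run $\mathrm{Route}(V,j)$. If it returns an index, return that arc.
> 2. Otherwise put $G=J\cap V$, so that $P_{l-1}^G\subseteq P_l^{G+j}\subseteq Y_J$. With four queries of accuracy $\eta$ on $Y_J$ and $X$, estimate
> $$\big[h(P_{l-1}^G)-h(P_{l-1})\big]-\big[h(P_l^{G+j})-h(P_l)\big].$$
> 3. If the estimate exceeds $5\eta$, return arc $j$.
>
> If no arc was returned, accept.

Given prices $p$, call a run on $I$ at level $\epsilon$ *safe* if $\ell(Y,p)\le\mathrm{gap}_I(Y)+4n^2\epsilon$ for every feasible $Y$.

**Lemma 3.** Refine returns an $\epsilon$-solution. It directly makes at most $Q=O(n^9)$ queries and at most $Q$ calls to Solve. If the run is safe, then those calls are safe, and every allocation it directly queries has loss at most $4n^2K\epsilon$.

The direct queries of a safe run last at most $Q\lceil2nL/\eta^2\rceil$ rounds. Multiplying by $4n^2K\epsilon$ gives at most $\Lambda/\epsilon$, for a known $\Lambda=O(n^{27}L)$.

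> **Algorithm 3: RAP.**
>
> 1. Start from $\mathrm{Solve}(I_0,n)$.
> 2. For $\epsilon=n/2,n/4,\dots$, while $2\epsilon>\sqrt{\Lambda/T}$, run Refine on $I_0$ at level $\epsilon$. Each such run is a *phase*.
> 3. Offer the final allocation in all remaining rounds.
>
> In every round post $\max(p-\bar\ell,0)$, where $p$ comes from the latest solution of $I_0$ as in (1). The discount $\bar\ell$ is $4n^2K\epsilon$ during a query made at level $\epsilon$. In step 3 it is the level of the final solution.

**Theorem 1.** Under Assumptions 1 and 2, with or without rejections, RAP satisfies
$$\mathcal R^{SW}+\mathcal R^I=O\Big((NM)^{15}\sqrt{T\log(T/\delta)}\Big)$$
with probability at least $1-\delta$. It uses $\mathrm{poly}(N,M,T)$ arithmetic operations.

One user choosing one of two items is a two-armed bandit, so the exponent of $T$ cannot be improved.

### 3.3 Time-Varying Markets

Now suppose that an adversary, who sees the past, announces new capacities and demands in each round. The valuations are fixed GS functions on all bundles, and their profile lies in a known class $\mathcal V$. Regret is measured against each round's optimum.

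Let $\mathcal C\subseteq\mathcal V$ be a finite set that approximates every profile within $(nT)^{-1/2}$ in all marginal values. Put $H=1+\log|\mathcal C|$.

**Theorem 2.** Without rejections, there is a policy with
$$\mathbb E\big[\mathcal R^{SW}+\mathcal R^I\big]\le\mathrm{poly}(N,M,\log T)\sqrt{HT}.$$

Additive preferences of rank $R$ have $H=\widetilde O((N+M)R)$. Assignment valuations with at most $M$ slots per user have $H=\widetilde O(NM^2)$. This policy keeps a weight for each member of $\mathcal C$, so it need not run in polynomial time.

### 3.4 The Role of Itemized Ratings

**Proposition 1.** Suppose each user reports only the value of her whole bundle plus standard Gaussian noise, and there are no rejections. For every policy and horizon, some GS market with two users and four items has $\mathbb E[\mathcal R^{SW}+\mathcal R^I]\ge T^{2/3}/32$.

## 4 CONCLUSION

With itemized ratings, the square-root rate extends from additive users to the whole gross-substitutes class, at polynomial cost in the size of the market. Three questions remain open: the right dependence on $N$ and $M$, the rate when the provider cannot choose the ranking, and the rate with rejections in time-varying GS markets.

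# Supplementary Materials

## A PROPERTIES OF GROSS SUBSTITUTES

The GS property is preserved by adding a linear function, summing functions on disjoint ground sets, deleting elements, and fixing elements as chosen (Murota, 2003, Ch. 6). We use three more facts about a GS function $f$.

**(F1)** If $|S|\le|S'|$, both values are finite, and $x\in S\setminus S'$, then some $y\in S'\setminus S$ satisfies
$$f(S)+f(S')\le f(S-x+y)+f(S'+x-y)$$
(Murota and Shioura, 1999).

**(F2)** Let $f(X)$ be finite and $|Y|=|X|$. Give the pair $(b,a)$ weight $f(X-a+b)-f(X)$. Then $f(Y)-f(X)$ is at most the maximum weight of a perfect matching between $Y\setminus X$ and $X\setminus Y$. Equality holds if that maximum is finite and attained by a unique matching (Murota, 1996).

**(F3)** If $f$ is finite on some $k$-set, then $\Psi(\pi)=\max_{|B|=k}[f(B)+\pi(B)]$ satisfies
$$\Psi(\pi\vee\pi')+\Psi(\pi\wedge\pi')\le\Psi(\pi)+\Psi(\pi')$$
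(Murota, 2003, Ch. 8).

The following consequence of (F3) converts near-optimality for $f+\pi$ into upper bounds on $f$ itself.

**Lemma 4.** Suppose $Y$ maximizes $f+\pi$ over $k$-sets up to an additive $\xi$. Suppose also that $\pi(x)\ge\pi(y)+2\xi$ for all $x\in\Omega$ and $y\notin\Omega$. Then every $k$-set $B$ with $|B\cap\Omega|>|Y\cap\Omega|$ has $f(B)\le\Psi(0)-\xi$.

*Proof.* Shift $\pi$ by a constant so that $\pi\ge2\xi$ on $\Omega$ and $\pi\le0$ elsewhere. Put $\alpha=2\xi\mathbf 1_\Omega$ and $\beta=\max(\pi-2\xi,0)$. Apply (F3) to the pair $(\alpha+\beta,\,2\xi\mathbf 1)$ and to the pair $(\pi,\beta)$. Since $\Psi(\cdot+t\mathbf 1)=\Psi(\cdot)+kt$, we get
$$\Psi(\alpha)+\Psi(\beta)\le\Psi(\alpha+\beta)+\Psi(0),\qquad \Psi(\alpha+\beta)+\Psi(\pi-\alpha)\le\Psi(\pi)+\Psi(\beta).$$
Adding gives $\Psi(\alpha)\le\Psi(0)+\Psi(\pi)-\Psi(\pi-\alpha)$. Evaluating at $Y$ shows that $\Psi(\pi-\alpha)\ge\Psi(\pi)-\xi-2\xi|Y\cap\Omega|$. Therefore
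$$f(B)+2\xi|B\cap\Omega|\le\Psi(\alpha)\le\Psi(0)+\xi+2\xi|Y\cap\Omega|.\qquad\blacksquare$$

## B PROOFS FOR FIXED MARKETS

### B.1 Proof of Lemma 1

For $a_i,a_j\in P_l$, put
$$w_l(i,j)=h(P_l-a_j+b_{i-1})-h(P_l),\qquad \gamma_l=\gamma-2(m-l)\eta\ge\gamma/2 .$$
We show by downward induction on $l$ that
$$\max\{w_l(i,j),-\gamma_l\}=\max\{w_m(i,j),-\gamma_l\}.\tag{3}$$

Assume (3) for $l$, and write $P_{l-1}=P_l-a_r$. Take $a_i,a_j\in P_{l-1}$, and set $S=P_{l-1}-a_j$ and $b=b_{i-1}$. By (F1), each of the three sums
$$h(S+a_r+b)+h(S+a_j),\quad h(S+b)+h(S+a_j+a_r),\quad h(S+a_j+b)+h(S+a_r)$$
is at most the larger of the other two. After subtracting $h(P_l)+h(P_{l-1})$, they become
$$w_l(i,j),\qquad w_{l-1}(i,j),\qquad w_l(i,r)+h(P_l-a_j)-h(P_l-a_r).$$
Since $i\ne r$, (2) and (3) give $w_l(i,r)\le-\gamma_l$. By the choice of $a_r$, the third quantity is then at most $-\gamma_l+2\eta=-\gamma_{l-1}$. So the first two are equal unless both are at most $-\gamma_{l-1}$. This proves (3) for $l-1$.

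Now apply (F2) to $P_l$ and $P_l^G$. By (2) and (3), all weights are nonpositive, and those with $i\ne j$ are at most $-\gamma/2$. The weight $w_l(j,j)$ equals $-\lambda_j$ if $\lambda_j<\gamma/2$, and is at most $-\gamma/2$ otherwise. If $\lambda(G)<\gamma/2$, the diagonal matching is therefore the unique best one, with weight $-\lambda(G)$. If not, every matching has weight at most $-\gamma/2$. ∎

### B.2 Proof of Lemma 2

Relabel cyclically so that $j=1$, and write $b_0=b_m$. Route decides whether $s\in J$ in the order $s=m,m-1,\dots,1$. By (2) and (F2), $h\le0$ on $m$-sets, and
$$h(A^G)=-\lambda(G)>-\gamma\quad\text{for every set $G$ of good indices.}\tag{4}$$

**Probes.** Put $\Gamma=2n\epsilon'$. Consider an instance built from $h$ whose classes are pairs $\{a_i,b_i\}$ and singletons. To *probe* an element $x$ of a pair, add $\Gamma$ to the value of every set containing $x$, and call Solve at level $\epsilon'$. Let $I'$ be this instance and $(Y,q')$ the answer. For any feasible $Y^0$ and $Y'$,
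$$h(Y')\ge h(Y^0)-\Gamma-\mathrm{gap}_{I'}(Y').\tag{5}$$
In particular $h(Y)\ge h(Y^0)-\Gamma-\epsilon'$.

The vector $\pi=\Gamma\mathbf 1_x-q'$ is larger by $\Gamma$ at $x$ than at its partner. It takes at most $n$ values, so two consecutive values in that range differ by at least $2\epsilon'$. Let $\Omega$ be the set of elements above this jump. Then $\Omega$ contains $x$, omits its partner, and splits no other pair. Lemma 4 applies to $Y$ and $\Omega$ with $\xi=\epsilon'\ge\gamma$.

**The first step.** Take all $m$ pairs as classes with quota one, and probe $b_m$. If $b_m\in Y$, put $m$ in $J$.

Otherwise $|Y\cap\Omega|=|A\cap\Omega|$. Let $i$ be the least index with $a_i\notin\Omega$, which exists because $a_m\notin\Omega$. Then $b_{i-1}\in\Omega$, so Lemma 4 gives $h(A^{\{i\}})\le-\epsilon'$. By (4), $i$ is not good, and we return it.

**The invariant.** Suppose the indices above $s$ have been decided, and let $\sigma=\min J$. Fix as chosen the set
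$$F_s=\{b_i:i\in J,\ i\ne m\}\cup\{a_i:i>s,\ i\notin J\}.$$
Define $h_s(S)=h(S\cup F_s)$ on the ground set
$$E_s=\{b_0,\ a_1,b_1,\ \dots,\ a_s,b_s,\ a_\sigma\}.$$
The classes are the $s$ pairs and $\{b_0\}$, each with quota one, and $\{a_\sigma\}$ with quota zero. The feasible sets, together with $F_s$, are exactly the sets $Y_{J'}$ of finite value that agree with the decisions so far.

Let $h_s^{\max}$ be the maximum of $h_s$ over all $(s+1)$-sets, and put $Z_s=\{a_1,\dots,a_s,a_\sigma\}$. Call the indices $1,\dots,s$ *available*, and also $s+1$ if $\sigma=s+1$. We maintain two properties.

- **(A)** $h_s(Z_s^G)>h_s^{\max}-\gamma$ for every set $G$ of good available indices.
- **(B)** Some feasible set has $h_s\ge-(m-s)(\Gamma+\epsilon')$.

For $s=m-1$ these follow from (4) and (5).

**Deciding $s\ge1$.** Call $s$ *required* if $s+1\in J\cap V$. Probe $x=b_s$ if $s$ is required, and $x=a_s$ otherwise. Whenever we continue, our decision will agree with the answer $Y$, so (5) preserves (B).

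*Case 1: $x\in Y$.* Put $s$ in $J$ exactly when it is required. The function $h_{s-1}$ is obtained from $h_s$ by fixing one element and deleting another, so $h_{s-1}^{\max}\le h_s^{\max}$. If $s$ is required, then $s+1$ is good and available, and $Z_{s-1}^G+b_s=Z_s^{G+(s+1)}$. If not, then $Z_{s-1}^G+a_s=Z_s^G$. Either way (A) is preserved.

*Case 2: $x\notin Y$.* Let $t$ be the number of pairs with index below $s$ that lie in $\Omega$. Then
$$|Y\cap\Omega|=t+\mathbf 1\{b_0\in\Omega\}.$$
If $s$ is required, put $Z=Z_s^{\{s+1\}}$, so that $|Z\cap\Omega|=t+1$. If not, put $Z=Z_s$, so that $|Z\cap\Omega|=t+1+\mathbf 1\{a_\sigma\in\Omega\}$.

By (A) and Lemma 4, $|Z\cap\Omega|\le|Y\cap\Omega|$. It follows that $b_0\in\Omega$, that the two counts are equal, and that $a_\sigma\notin\Omega$ when $s$ is not required.

*Case 2a: $a_i\notin\Omega$ for some $i\le s$.* Take the least such $i$, so that $b_{i-1}\in\Omega$. The set $Z-a_i+b_{i-1}$ has more elements in $\Omega$ than $Y$ does. By Lemma 4 and (A), $i$ is not good, and we return it. If $s$ is required, we are always in this subcase, since $a_s\notin\Omega$.

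*Case 2b: otherwise.* Now $s$ is not required, $b_s\in Y$, and $\Omega=E_s\setminus\{b_s,a_\sigma\}$. Put $s$ in $J$. It remains to verify (A).

Let $B$ maximize $h_s$ among the $(s+1)$-sets that avoid $a_\sigma$. Then $h_s(B)\ge h_{s-1}^{\max}$. The set $Y$ avoids $a_\sigma$ and has $s$ elements in $\Omega$. Applying Lemma 4 with $a_\sigma$ deleted gives
$$h_s(B')\le h_s(B)-\epsilon'\quad\text{for every $(s+1)$-set } B'\subseteq\Omega.\tag{6}$$

Let $G\subseteq\{1,\dots,s\}$ consist of good indices. Apply (F1) to $a_\sigma\in Z_s^G\setminus B$. For some $z\in B\setminus Z_s^G$,
$$h_s(Z_s^G-a_\sigma+z)\ge h_s(Z_s^G)+h_s(B)-h_s^{\max}>h_s(B)-\gamma .$$
Since $Z_s^G-a_\sigma\subseteq\Omega$, inequality (6) forces $z=b_s$. The left side is then $h_{s-1}(Z_{s-1}^G)$, which proves (A).

**Conclusion.** If no index is returned, then $m\in J$ and every required index lies in $J$. Since $1\notin V$, these are the first two conditions of the lemma. The remaining claims follow from (B), (5) and $m(\Gamma+\epsilon')\le2n^2\epsilon'$. ∎

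### B.3 Proof of Lemma 3

Every recursive call has at least twice the current level. By induction we may assume that these calls are correct.

**Test is correct.** Suppose Test reaches iteration $l$ and all indices in $V$ are good. An index returned by Route has shortfall above $9\eta$. Otherwise let $D$ be the true quantity in step 2, which is estimated within $4\eta$.

If $\lambda(G+j)<\gamma/2$, Lemma 1 gives $D=\lambda_j$. If not, both $D$ and $\lambda_j$ are at least $\gamma/2-9n\eta>9\eta$. Hence a returned arc has shortfall above $\eta$, and an index that passes is good. So $U\ge w$ is maintained, and acceptance implies that all indices are good.

**Refine is correct.** In step 3 we have $\mu\ge\epsilon/n-\gamma n=\epsilon/(2n)$. By (4), an accepted cycle raises $f(X)$ by at least $m(\mu-9\eta)\ge\epsilon/(4n)$. The pair $(X,q)$ thus remains a $2\epsilon$-solution, which justifies resetting $U$.

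On return, every arc satisfies $w(b,a)-\phi(b)+\phi(a)\le\epsilon/n$. By (F2), $(X,q+\phi)$ is an $\epsilon$-solution.

**Counting.** The initial gap is at most $2\epsilon$, so at most $8n$ cycles are accepted. An arc on a cycle of positive mean has $U>-2n\epsilon$. Between resets, each of the at most $n^2$ arcs is therefore lowered $O(n\epsilon/\eta)=O(n^4)$ times. This gives $O(n^7)$ tests. Each makes $O(n^2)$ queries and at most $m^2$ calls to Solve. None of these counts depends on $K$.

**Safety.** Since $\mu>0$, we have $\mathrm{gap}_I(Y_J)\le2\epsilon-h(Y_J)$. In a safe run, using $K\ge4$,
$$\ell(Y_J,p)\le(4n^2+2)\epsilon-h(Y_J)\le2n^2\epsilon'-h(Y_J).$$
The last claim of Lemma 2 now shows that each call is safe at level $\epsilon'$. Every directly queried set, including $A$, has $h\ge-2n^2\epsilon'$, so its loss is at most $4n^2\epsilon'$. ∎

### B.4 Proof of Theorem 1

Suppose that every run of Refine at level $\epsilon$ directly incurs at most $a/\epsilon$ of some cost. Then, including recursive calls,
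$$\text{Solve costs at most }4a/\epsilon,\qquad\text{Refine costs at most }2a/\epsilon.\tag{7}$$
Indeed, the base case costs nothing. By induction, Refine costs at most $a/\epsilon+Q\cdot4a/(K\epsilon)=2a/\epsilon$, and Solve adds at most $4a/(2\epsilon)$.

**Loss.** By (1), a phase at level $\epsilon$ uses prices with $g(p)\le W^*+2\epsilon$, so it is safe. Safety at one level implies safety at larger levels. By Lemma 3, all nested runs are safe, and $\ell(X^t,p)\le\bar\ell_t$ in every round.

Apply (7) with $a=\Lambda$ and sum over phases. They contribute at most $8\sqrt{\Lambda T}$ to $\sum_t\bar\ell_t$. The final level is at most $\sqrt{\Lambda/T}$, so
$$\sum_t\bar\ell_t\le9\sqrt{\Lambda T}.$$

**Discounts.** Write $p'=\max(p-\bar\ell,0)$. Each user has instability at most $\bar\ell$ at $p$, and her valuation is monotone. So for $S\subseteq X_u$,
$$v_u(X_u)-v_u(S)\ge\max\{0,\ p(X_u\setminus S)-\bar\ell\}\ge p'(X_u\setminus S).$$
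Hence nothing is rejected. The discount raises each user's instability by at most $M\bar\ell$. Therefore
$$\mathcal R^{SW}+\mathcal R^I\le(2+NM)\sum_t\bar\ell_t=O\big(n^{15}\sqrt{TL}\big).$$

**Running time.** We stop the procedure if a step is undefined, produces an infeasible set, or exceeds the counts of Lemma 3. This never happens when the queries are accurate. By (7) with $a=n$, there are then $\mathrm{poly}(n,T)$ runs of Refine.

The cycle in step 3 is found by dynamic programming over closed walks of each length up to $n$. A maximizer is simple, because any other closed walk contains a shorter cycle of at least the same mean. The remaining steps are longest-path and transportation problems. ∎

## C PROOFS FOR TIME-VARYING MARKETS

We simulate RAP on a prediction of the valuations. We then play one of its queries, chosen by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). In this section $\lesssim$ hides factors polynomial in $n$ and $\log T$.

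**Prediction.** Weight each profile in $\mathcal C$ by $\exp(-\frac14\cdot\text{its total squared error on past ratings})$, and let $\hat v$ be the weighted mean. For a ranked allocation $Y$, let $e_t(Y)^2$ be the total squared error of $\hat v$ on the expected ratings of $Y$.

For the analysis, divide all weights by the weight that the true profile would have. Suppose a profile has squared error $\Delta^2\le n$ on this round's expected ratings. By Assumption 1, its weight is multiplied by a factor whose conditional mean is at most
$$e^{-\Delta^2/8}\le1-\frac{\Delta^2}{n+8}.$$
By Jensen's inequality, the expected logarithm of the total weight falls by at least $\mathbb E\,e_t(X^t)^2/(n+8)$. It starts at $\log|\mathcal C|$. The profile nearest the truth keeps it at least $-1/4$. Hence
$$\mathbb E\sum_te_t(X^t)^2\le(n+8)H.\tag{8}$$

**Policy.** Put $\kappa=\sqrt{T/H}$ and $\epsilon_j=n2^{-j}$. If $\epsilon_1<12Q/\kappa$, playing $\mathrm{Solve}(I_0,n)$ in each round already gives the theorem.

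Otherwise, in each round simulate all phases with $\epsilon_j\ge12Q/\kappa$ on the current market, answering queries from $\hat v$. Begin phase $j$ with one extra query, at level $\epsilon_j$, for the welfare of its input allocation $X_{j-1}$. Stop early as in Appendix B.4. Whatever the answers, (7) shows that the levels $\epsilon\ge\epsilon_j$ of the queries in phase $j$ satisfy $\sum1/\epsilon\le3Q/\epsilon_j$.

Let $Y^\circ$ be the queried allocation with the largest predicted welfare $\hat W$, and put $\hat\Delta(Y)=\hat W(Y^\circ)-\hat W(Y)$. For each query made at level $\epsilon$ in phase $j$, play its ranked allocation $Y$ with probability
$$\rho=\frac{\epsilon_j}{\kappa\,\epsilon\,(\epsilon+\hat\Delta(Y))}.$$
These probabilities sum to at most $\sum_j3Q/(\kappa\epsilon_j)\le1/2$. Play $Y^\circ$ with the remaining probability. Post the last prices $p$ computed for $I_0$, without discount. The same count gives $\mathbb E\,\hat\Delta(X^t)\lesssim1/\kappa$.

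**Analysis of one round.** Condition on the past and on the current market, and let $\varsigma^2=\mathbb E\,e_t(X^t)^2$. For each query, $r=\sqrt n\,e_t(Y)$ bounds the error of both its answer and $\hat W(Y)$. For $Y^\circ$ this quantity is $r^\circ\le\sqrt{2n}\,\varsigma$.

Call a query *wrong* if $r$ exceeds its accuracy $\eta$. Consider the first wrong query, made at level $\epsilon$ in phase $j$. All earlier answers are accurate, so the proof of Lemma 3 gives $W^*-W(Y)\lesssim\epsilon\lesssim r$. Hence $\epsilon+\hat\Delta(Y)\lesssim r+r^\circ$.

If $r\le r^\circ$, then $\epsilon_jr/\epsilon\lesssim\varsigma$. If $r>r^\circ$, then $n\varsigma^2\ge\rho r^2\gtrsim\epsilon_jr/(\kappa\epsilon)$. In both cases
$$\epsilon_jr/\epsilon\lesssim D:=\varsigma+\kappa\varsigma^2+1/\kappa.\tag{9}$$
In particular $\epsilon_j\lesssim D$. If no query is wrong, let $j$ be the last phase, for which $\epsilon_j\lesssim1/\kappa\le D$.

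The input of phase $j$ is a true $2\epsilon_j$-solution. Its extra query is either accurate or is the first wrong query, so by (9) its error is $\lesssim D$. Therefore
$$W^*-\hat W(Y^\circ)\le W^*-\hat W(X_{j-1})\lesssim D.$$

Whatever the answers, a completed phase $i$ changes $q$ by $\phi\in[0,2n\epsilon_i]$. The function $g$ is $2NM$-Lipschitz in the maximum norm, so $g(p)-W^*\lesssim\epsilon_j\lesssim D$. Combining these bounds,
$$\mathbb E\,\ell(X^t,p)\le g(p)-\hat W(Y^\circ)+\mathbb E\,\hat\Delta(X^t)+\sqrt n\,\varsigma\lesssim D.$$
Sum over rounds and use (8) and the Cauchy–Schwarz inequality. The expected total loss is $\lesssim\sqrt{HT}+\kappa H+T/\kappa=3\sqrt{HT}$. ∎

## D PROOF OF PROPOSITION 1

Take unit capacities and demands equal to two. Let $\epsilon=T^{-1/3}/8$ and $\beta\in\{-\epsilon,\epsilon\}$. Give items $1,2,3,4$ the weights $\frac12+\beta,\ \frac12,\ \frac12-\beta,\ \frac12$.

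User 1 has the groups $\{1,2\}$ and $\{3,4\}$, and user 2 has the groups $\{2,3\}$ and $\{4,1\}$. A user's value is the sum, over her groups, of the largest weight she holds in that group. These valuations are GS.

The two allocations that split the items into $\{1,3\}$ and $\{2,4\}$ have welfare 2. In them both bundle values equal 1 for either sign of $\beta$. Every other allocation wastes an item and loses at least $3/8$. It also contributes at most $4\epsilon^2$ to the KL divergence between the two signs.

The two optimal allocations sell everything, so at any prices they have the same total instability. Swapping items 1 and 2 gains user 1 the amount $p_1-p_2-\beta$ in one of them, and its negative in the other. Their total instability is therefore at least $|p_1-p_2-\beta|$.

So, whatever the allocation, a round with $p_1\ge p_2$ costs at least $\epsilon$ when $\beta=-\epsilon$. A round with $p_1<p_2$ costs at least $\epsilon$ when $\beta=\epsilon$.

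Let $\bar R$ be the larger of the two values of $\mathbb E[\mathcal R^{SW}+\mathcal R^I]$. We may assume $\bar R\le T^{2/3}$. The KL divergence between the two histories is then at most $4\epsilon^2\cdot8\bar R/3<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Each round thus has expected cost at least $\epsilon/2$, summed over the two signs. Hence $2\bar R\ge\epsilon T/2$, which gives $\bar R\ge T^{2/3}/32$. ∎
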